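# A Short Proof of Logarithmic Regret for Online Scheduling with Immediate Decision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhang, Wei and Li (UAI 2026) study $M$ machines that must start or reject each task on arrival, where a preempted task gives neither reward nor feedback. For $N$ task types, lengths at most $L$ and minimum density gap $\Delta$, their main theorem asserts regret $O(NL^{1/M}\log T/\Delta)$ against a $1/(3ML^{1/M})$ fraction of the offline optimum. We show that their particular algorithm does not have this guarantee: its regret can be linear in $T$. We then give a short proof of the guarantee for a simpler algorithm, which ranks tasks by exponentially discounted reward. The result holds for every $M$ and $L$, keeps the constant $3$, and improves the regret to $O(N\log T/\Delta)$. The proof consists of one double count and one integral.

## 1 INTRODUCTION

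In many streaming systems a task cannot wait. The scheduler either starts it at once or loses it, and making room for it may mean abandoning a task in progress. If rewards are revealed only on completion, abandoning a task also destroys an observation.

Wang et al. [2026] formulate this problem and propose two algorithms: Maximum Remaining Density First (MRDF) for known rewards, and its optimistic version S-UCB for unknown rewards. Their Theorem 4.2 claims competitive ratio $\alpha=1/(3ML^{1/M})$ for MRDF. Their main result, Theorem 5.1, claims $\alpha$-approximate regret $O(NL^{1/M}\log T/\Delta)$ for S-UCB. The analysis cuts time into windows, splits the optimal tasks of each window into three sets, and bounds densities by backward induction. It is then repeated for the learning problem, with separate treatment of correctly and incorrectly ordered windows.

Both statements are false for the algorithms they name, so a proof has to change the algorithm. We keep the model, the benchmark and the gap parameter, and replace the preemption rule.

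- **A Counterexample:** On two machines, MRDF can earn only an $O(1/L)$ fraction of the optimum, and S-UCB can have linear approximate regret (Theorem 4.1). The positive results do not depend on this example.
- **Known Rewards by Double Counting:** We give each task one priority, fixed on arrival, and keep the tasks of highest priority. Counting pairs of tasks in two ways gives competitive ratio $1/(2.9ML^{1/M})$, without windows or induction (Theorem 4.2).
- **Learning from the Same Inequality:** We fix each task's confidence bound on arrival as well. The known-reward inequality then holds on every sample path and gives regret $O(N\log T/\Delta)$. Censored tasks need no further argument (Theorem 5.1).

The only outside result used is the tail bound for an average of independent subgaussian variables.

## 2 RELATED WORK

**Preemptive Interval Scheduling.** With known rewards, the problem is online weighted interval scheduling. Charging lost tasks to the completion that ends a chain of preemptions goes back at least to Woeginger [1994]. Canetti and Irani [1998] study randomized algorithms, and Fung et al. [2012] obtain better constants for equal lengths by using several machines together. Our assignment of geometric length ranges to machines comes from Wang et al. [2026].

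**Exponential Priorities.** The closest earlier argument is that of Dürr et al. [2009]. For one machine, they rank jobs by weight times an exponentially decreasing function of remaining length, and obtain the optimal ratio $\Theta(\log L/L)$; see also Ting [2008]. The priority we use, its monotonicity up to the next completion, and the resulting geometric series are their ideas. Their jobs may wait and resume, and their bounded-length analysis assigns three kinds of charge to individual units of work. Here finishing times are known on arrival, so priorities are constants and whole tasks can be compared directly. This shortens the argument and lets it handle several machines and estimated rewards.

**Bandits in Scheduling.** We use the upper confidence bounds of Auer et al. [2002], which Chen et al. [2013] combine with approximation guarantees. Genalti et al. [2026] run competitive algorithms for unit-length packets on confidence bounds, in one case holding the bounds fixed during an epoch. Two other familiar devices appear in Section 5: paying additively for outstanding observations [Joulani et al., 2013], and discarding estimation errors below a threshold [Simchowitz and Jamieson, 2019].

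## 3 SETTING

**Online Scheduling with Immediate Decision.** There are $M$ identical machines and $T\ge2$ time slots. Task $k$ arrives at time $b_k\in[T]$ with length $\ell_k\in[L]$, where $L$ is known. Put $d_k=b_k+\ell_k$. The task earns its reward $r_k$ only if one machine runs it throughout $[b_k,d_k)$. At each time, completions are processed before arrivals. Tasks with $d_k>T+1$ cannot be completed and are ignored.

A *track* is a set of tasks with pairwise disjoint intervals. A set of tasks is *feasible* if it is a union of $M$ tracks. For known rewards $r_k\ge0$, the competitive ratio is the infimum, over instances, of the algorithm's reward divided by the largest reward of a feasible set. We write $w(S)=\sum_{k\in S}w_k$ and
$$R=L^{1/M},\qquad \alpha=\frac1{3MR}.$$
We assume $L\ge2$; Remark 5.2 treats $L=1$.

**Stochastic Reward Model.** Each task has a type $n(k)\in[N]$, visible on arrival. The sequence of arrivals, lengths and types is arbitrary but fixed. Rewards are independent and are observed only on completion. Those of type $n$ follow an unknown 1-subgaussian distribution with mean $\mu_n\in[0,1]$. With $\mu(S)=\sum_{k\in S}\mu_{n(k)}$, the approximate regret and the gap in Theorem 5.1 of Wang et al. are
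$$\mathrm{Reg}(T)=\alpha\max_{S\text{ feasible}}\mu(S)-\mathbb E[\text{reward of the algorithm}],$$
$$\Delta=\min\Big\{\frac{\mu_n}{\ell}-\frac{\mu_{n'}}{\ell'}\;:\;n,n'\in[N],\ \ell,\ell'\in[L],\ \frac{\mu_n}{\ell}>\frac{\mu_{n'}}{\ell'}\Big\}.$$
We assume that some mean is positive, since otherwise the regret is zero.

The normalization of the means is implicit in Wang et al., who treat rewards as nonnegative and bound the loss on their failure event by $T$. Some bound on the means is necessary. If $N>M/\alpha$ tasks of distinct types arrive together, a random one with mean $B$ and the rest with mean $0$, every algorithm has regret at least $(\alpha-M/N)B$, while $1/\Delta\to0$ as $B\to\infty$.

## 4 ONLINE SCHEDULING WITH KNOWN REWARDS

Section 4.1 explains why the preemption rule must change. Section 4.2 gives the new rule and its complete analysis.

### 4.1 WORST-CASE ANALYSIS OF THE DENSITY RULE

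**Theorem 4.1.** *Let $M=2$ and $L=R^2$, where $R\ge96$ is an integer.*

*(a) On some instance, MRDF earns at most a fraction $8/L\le\alpha/2$ of the optimum.*

*(b) For a fixed family of types with deterministic rewards in $(0,1]$, there are arrival sequences on which S-UCB has $\mathrm{Reg}(T)=\Omega(T)$.*

MRDF compares rewards when the running task is near completion, and compares densities otherwise. A long task can therefore displace a short one on reward, and be displaced one slot later by another short one on density. The machine repeats this cycle while the reward it holds barely grows. Appendix A gives the instance.

### 4.2 DISCOUNTED GREEDY ALGORITHM

Partition the machines into *teams* of consecutive machines. If $R\ge2$, every team is a single machine. If $R<2$, then $M\ge2$, and we use teams of two or three. Larger teams serve only to obtain the constant $3$ when $R$ is small.

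For the team of machines $a+1,\dots,a+m$, put $H=R^{a+m}$ and $\rho=R^m$. This team *owns* the tasks with length in $(H/\rho,H]$. The first team also owns those of length $1=H/\rho$. Each task has a weight $w_k\ge0$, given on arrival. For known rewards, $w_k=r_k$.

**Algorithm 1: Discounted Greedy (for a team of $m$ machines)**

At each time, after processing completions:

1. Give each arriving task $k$ owned by the team the priority $p_k=w_ke^{-d_k/H}$.
2. Among these arrivals and the team's running tasks, keep the $m$ of highest priority, or all of them if there are fewer. Break ties by a fixed rule and discard the rest.
3. Leave the kept running tasks in place, and start the kept arrivals on the team's other machines.

Let $A$ be the set of completed tasks. Say that $k\in A$ *covers* a task $j$ if the same team owns both, $b_j<d_k$, and $p_j\le p_k$. In that case $d_j-d_k<\ell_j\le H$, so
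$$w_j\le w_k\,e^{(d_j-d_k)/H}\le e\,w_k. \tag{1}$$
Let $A_S$ be the set of completed tasks that cover at least one task of $S$.

**Theorem 4.2.** *For all nonnegative weights and every feasible set $S$,*
$$w(S)\le 2.9\,MR\;w(A_S).$$
*In particular, Algorithm 1 has competitive ratio greater than $1/(3ML^{1/M})$.*

*Proof.* Both sides add over teams, so assume that one team, of $m$ machines, owns all of $S$.

**Step 1: every uncompleted task is covered at least $m$ times.** Suppose $j$ is discarded at time $t\ge b_j$. In slot $t$, all $m$ machines run tasks of priority at least $p_j$. A preemption never lowers the priority on a machine. Hence the next task completed by each of these machines covers $j$.

**Step 2: a task $k$ covers weight at most $(\rho+1+e)w_k$ in any track.** A covered task that ends after $d_k$ contains the time $d_k$. The track has at most one such task, and by (1) its weight is at most $ew_k$. The other covered tasks of the track end by $d_k$, at times at least $H/\rho$ apart. By (1), their total weight is at most
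$$w_k\sum_{i\ge0}e^{-i/\rho}=w_k\Big(1+\frac1{e^{1/\rho}-1}\Big)\le(1+\rho)w_k .$$

**Step 3: double counting.** Sum $w_j$ over all pairs $(j,k)$ in which $j\in S$ and $k$ covers $j$. A completed task covers itself, so Steps 1 and 2 give
$$m\,w(S)-(m-1)\,w(S\cap A)\le M(R^m+1+e)\,w(A_S).$$
If $m=1$, then $R\ge2$, so $R+1+e\le2.9R$ and we are done. Otherwise, $S\cap A\subseteq A_S$ and $m-1\le M$ give
$$m\,w(S)\le M(R^m+2+e)\,w(A_S).$$
For $m\in\{2,3\}$, the inequality $R^m+2+e\le2.9mR$ holds at $R=1$ and $R=2$, and hence on $[1,2]$ by convexity. $\square$

## 5 ONLINE SCHEDULING WITH RANDOM AND UNKNOWN REWARDS

For unknown rewards, we use as weight the confidence bound available when the task arrives.

**Algorithm 2: Discounted Greedy with Upper Confidence Bounds**

Run Algorithm 1. When a task $k$ of type $n$ arrives, let $s$ be the number of type-$n$ tasks completed so far on all machines, and let $\hat\mu_{n,s}$ be their average reward.

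1. If $s=0$, set $w_k=1$.
2. Otherwise, set $w_k=\hat\mu_{n,s}+\sqrt{6\log T/s}$, truncated to $[0,1]$.

The weight $w_k$ is never updated.

**Theorem 5.1.** *The $\frac1{3ML^{1/M}}$-approximate regret of Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le\frac{N(2160\log T+6)}{\Delta}.$$
*In particular, it is $O(NL^{1/M}\log T/\Delta)$.*

The idea is that the margin between $2.9$ and $3$ pays for all small estimation errors.

*Proof.* Let $\mu_*$ be the least positive mean, and let $S$ be an optimal feasible set containing no task of mean zero. At most $L$ teams own an integer length, so at most $P=\min(M,3L)$ machines are ever used.

**Step 1: concentration.** Whether a task completes is decided before its reward is seen. Hence $\mathrm{Reg}(T)=\mathbb E[\alpha\mu(S)-\mu(A)]$. For the same reason, we may draw an i.i.d. reward sequence for each type in advance and reveal it in order of completion. Let $\mathcal E$ be the event that
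$$|\hat\mu_{n,s}-\mu_n|\le\sqrt{6\log T/s}\qquad\text{for all }n\in[N]\text{ and }1\le s\le PT.$$
The subgaussian bound $\Pr(|\hat\mu_{n,s}-\mu_n|>x)\le2e^{-sx^2/2}$ gives $\Pr(\mathcal E^c)\le2NP/T^2$. Since $\alpha\mu(S)\le\alpha MT\le T/3$, the event $\mathcal E^c$ contributes at most $NP$ to the regret.

Assume $\mathcal E$ from now on. Then $w_k\ge\mu_{n(k)}$ for every task. If $w_k$ was computed from $s\ge1$ samples, then also
$$w_k-\mu_{n(k)}\le\sqrt{24\log T/s}. \tag{2}$$

**Step 2: the scheduling inequality.** The run is a run of Algorithm 1 on the realized weights, so Theorem 4.2 gives
$$\alpha\mu(S)\le\alpha w(S)\le\tfrac{29}{30}\,w(A_S).$$
Each $k\in A_S$ covers some $j\in S$, so (1) gives $w_k\ge w_j/e\ge\mu_*/3$. Thus $w_k/30\ge\delta:=\mu_*/90$. Writing $x_+=\max(x,0)$, we obtain
$$\alpha\mu(S)-\mu(A)\le\sum_{k\in A}\big(w_k-\mu_{n(k)}-\delta\big)_+ . \tag{3}$$

**Step 3: summing the errors.** List the completed tasks of one type in order of arrival. When the $i$-th starts, each of its predecessors has finished or is running, so its weight uses at least $i-P$ samples. The first $P$ tasks contribute at most $1$ each to (3). By (2), the rest contribute at most
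$$\sum_{s\ge1}\Big(\sqrt{\tfrac{24\log T}{s}}-\delta\Big)_+\le\int_0^\infty\Big(\sqrt{\tfrac{24\log T}{x}}-\delta\Big)_+dx=\frac{24\log T}{\delta}.$$
Summing over types and adding the contribution of $\mathcal E^c$ gives
$$\mathrm{Reg}(T)\le\frac{2160\,N\log T}{\mu_*}+2NP. \tag{4}$$
Finally, $\Delta\le\frac{\mu_*}{L-1}-\frac{\mu_*}{L}\le\frac{\mu_*}{L}$. Hence $1/\mu_*\le1/\Delta$ and $P\le3L\le3/\Delta$, which proves the theorem. $\square$

**Remark 5.2 (Unit lengths).** If $L=1$, use one machine, and in each slot run an arrival $k$ of largest weight. For known rewards, the ratio is at least $1/M$. For unknown rewards, let $\nu$ be the largest mean arriving in the slot. The slot contributes at most $\nu/3-\mu_{n(k)}$ to $\alpha\mu(S)-\mu(A)$. This is nonpositive if $\nu=\mu_{n(k)}$. Otherwise, $\Delta\le\nu\le w_k$ on $\mathcal E$, so it is at most $w_k-\mu_{n(k)}-2\Delta/3$. Thus (3) holds with $\delta=2\Delta/3$. Steps 1 and 3 with $P=1$ give $\mathrm{Reg}(T)\le36N\log T/\Delta+2N$, which is within the stated bound because $\Delta\le1$.

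## 6 DISCUSSION AND EXTENSION

**The role of the gap.** The bound (4) depends on the means only through $\mu_*$. The density gap enters in the last line of the proof, which compares one type at two lengths, as the definition of $\Delta$ permits. The proof never requires the learner to order densities correctly. It relies on the margin in the benchmark $\alpha$, and does not bound regret against Algorithm 1 run with the true means.

**A gap-independent bound.** For $\tau>0$, delete from $S$ the tasks of mean below $\tau$. This lowers $\alpha\mu(S)$ by at most $\tau T/3$, and the proof of (4) then applies with $\tau$ in place of $\mu_*$. Taking $\tau=\sqrt{N\log T/T}$ gives
$$\mathrm{Reg}(T)=O\big(\sqrt{NT\log T}+N\min(M,L)\big).$$

**A steeper discount.** With priorities $w_ke^{-cd_k/H}$, Step 2 in the proof of Theorem 4.2 gives the factor $\rho/c+1+e^c$. For $R\ge2$, the choice $c=\frac12\log R$ yields competitive ratio $\Omega(\log R/(MR))$. For $M=1$, this is the order obtained by Dürr et al. [2009].

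## 7 CONCLUSION

The competitive ratio and logarithmic regret claimed by Wang et al. fail for their density rule, but hold for a discounted greedy rule. Because priorities and confidence bounds are fixed on arrival, one deterministic inequality serves for both known and unknown rewards. Its right-hand side involves only completed tasks, and these are exactly the tasks that supply samples.

## References

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Ran Canetti and Sandy Irani. Bounding the power of preemption in randomized scheduling. *SIAM Journal on Computing*, 27(4):993–1015, 1998.

Wei Chen, Yajun Wang, and Yang Yuan. Combinatorial multi-armed bandit: General framework and applications. In *International Conference on Machine Learning*, pages 151–159, 2013.

Christoph Dürr, Łukasz Jeż, and Nguyen Kim Thang. Online scheduling of bounded length jobs to maximize throughput. arXiv:0902.2209, 2009.

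Stanley P. Y. Fung, Chung Keung Poon, and Duncan K. W. Yung. On-line scheduling of equal-length intervals on parallel machines. *Information Processing Letters*, 112(10):376–379, 2012.

Gianmarco Genalti, Achraf Azize, and Vianney Perchet. Online packet scheduling with deadlines and learning. arXiv:2606.00835, 2026.

Pooria Joulani, András György, and Csaba Szepesvári. Online learning under delayed feedback. In *International Conference on Machine Learning*, 2013.

Max Simchowitz and Kevin Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *Advances in Neural Information Processing Systems*, 2019.

Hing-Fung Ting. A near optimal scheduler for on-demand data broadcasts. *Theoretical Computer Science*, 401(1–3):77–84, 2008.

Zilong Wang, Yuhao Zhang, Zhewei Wei, and Shuai Li. Bandit learning for online scheduling with immediate decision. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 337:7168–7199, 2026.

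Gerhard J. Woeginger. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science*, 130(1):5–16, 1994.

## A PROOF OF THEOREM 4.1

All tasks below have length in $(R,R^2]$, so MRDF sends them to machine 2. At most one task arrives per slot. Suppose the running task has reward $r$ and remaining length $q$, and the arrival has reward $r'$ and length $\ell'$. Algorithm 1 of Wang et al. then acts as follows.

- If $q>R$, it keeps the task with the larger of the densities $r/q$ and $r'/\ell'$.
- If $q\le R$, it preempts exactly when $r'\ge Rr$.

S-UCB applies the same rule with each reward replaced by the current index $\hat\mu_{n,s}+\sqrt{6\log T/s}$ of its type.

**Part (a).** Put $g=1+3/R$, $u_i=g^{i-R}/(R+1)$ and $t_i=1+i(R+1)$. Release the following $3R+2$ tasks, whose rewards all lie in $(0,1]$.

| Task | Range | Arrival | Length | Reward |
|---|---|---|---|---|
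| $x_i$ | $0\le i\le R$ | $t_i$ | $R+1$ | $u_i$ |
| $y_i$ | $0\le i\le R$ | $t_i+1$ | $R+1$ | $Ru_i/2$ |
| $z_i$ | $0\le i<R$ | $t_i+R$ | $R^2$ | $(R+1)u_i$ |

The machine starts $x_0$. Once it has started $x_i$, it makes the following decisions, the last two only if $i<R$.

1. At time $t_i+1$ we have $q=R$. It rejects $y_i$, because $Ru_i/2<Ru_i$.
2. At time $t_i+R$ we have $q=1$. It switches to $z_i$, because $(R+1)u_i>Ru_i$.
3. At time $t_{i+1}$ we have $q=R^2-1$. It switches to $x_{i+1}$, because $\frac{gu_i}{R+1}>\frac{u_i}{R-1}$ for $R>3$.

Thus MRDF completes only $x_R$ and earns $u_R$. The tasks $y_i$ form a track, and $g^R\ge4$ by Bernoulli's inequality. The optimum is therefore at least
$$\frac R2\,u_R\sum_{i=0}^Rg^{-i}=\frac R2\,u_R\,\frac{g\,(1-g^{-R-1})}{g-1}\ge\frac R2\,u_R\cdot\frac R3\cdot\frac34=\frac{L}{8}\,u_R .$$
Since $\alpha=1/(6R)$ and $R\ge96$, we have $8/L\le\alpha/2$.

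The example also locates an error in Appendix B of Wang et al. That proof asserts that the remaining density increases between completions. The switch to $z_i$ lowers it from $u_i$ to $(R+1)u_i/R^2$.

**Part (b).** Give each task in the table its own type, with the listed reward as a deterministic reward. Then $N$, $L$ and $\Delta$ do not depend on $T$. The finitely many comparisons above are strict, so for some $\varepsilon>0$ they are unchanged when each reward is increased by any amount in $[0,\varepsilon]$.

First present each type $\lceil6\varepsilon^{-2}\log T\rceil$ times, with no two tasks overlapping. This takes $O(\log T)$ slots. S-UCB completes all these tasks and earns $O(\log T)$. From then on, every index lies in $[\mu_n,\mu_n+\varepsilon]$.

Fill the remaining time with $\Omega(T)$ disjoint copies of the instance from part (a). On each copy, S-UCB makes the same decisions as MRDF, and so adds at least $(\alpha L/8-1)u_R\ge u_R$ to the regret. Hence $\mathrm{Reg}(T)=\Omega(T)$. $\square$
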